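# How much does it cost to guide a present-biased agent through prescribed tasks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A present-biased agent can be kept at work by shortcuts that she keeps planning to take and never does. Belova, Dementiev, Fomin, Golovach and Ignatiev (2024) studied how a principal can delete or add tasks in the Kleinberg–Oren model so that, for a given reward, the agent completes prescribed tasks. We ask how much of the reward such shortcuts can save, and how much of this saving can be found efficiently.

For every fixed rational bias $\beta\in(0,1)$, we show that offering no shortcuts is an asymptotically optimal approximation algorithm, unless P = NP. With unlimited deletions and at least one prescribed task, the approximation threshold for the least reward on $n$ vertices is $(1+o(1))\beta(1-\beta)n$. Without prescribed tasks, ratio $1/\beta$ was known. For adding detours to a prescribed path the threshold is again $(1+o(1))\beta(1-\beta)n$, even if only one pair of detours crosses. It is exactly $\beta^{-h}$ when at most $h$ detours cover any task, for each fixed $h\ge2$.

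In contrast, if no two detours cross, we find an optimal set of at most $k$ detours in polynomial time. This is a special case of a parameterized algorithm that extends the one of Belova et al. for separable detours.

## 1 Introduction

An agent with *present bias* weighs today's effort more heavily than tomorrow's. She therefore postpones work, revises her plans, and sometimes gives up. Kleinberg and Oren [9], building on Akerlof [1], described this behavior as a walk in a weighted acyclic task graph. Belova et al. [4] considered a principal who edits the graph so that the walk includes certain tasks.

In their problems the reward is part of the input. A principal who pays the reward himself wants it to be small, and the tasks that the agent does *not* perform can lower it a great deal.

**Example.** Bob wants Alice to solve twenty problem sets, each of cost 4. Alice counts her next task twice, and she continues as long as her estimate of the remaining work does not exceed the reward. With no other options, her first estimate is $8+19\cdot4=84$, so Bob must offer 84.

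Now Bob adds an option: whenever at least three sets remain, Alice may finish the course with an exam of cost 9. She values taking the exam today at 18, and solving one set today and taking the exam tomorrow at $8+9=17$. So she always postpones the exam and solves all twenty sets, for a reward of 17.

This saving is fragile. Suppose that the exam cannot be offered when exactly three sets remain. At the last offer that Bob does make, Alice values continuing at no less than $8+12=20$, and she takes the exam. Hence Bob can make no offer at all, and he is back at 84.

**The model.** An instance is a directed acyclic graph $G$ on $n$ vertices with nonnegative integer arc weights $w$, a start $s$, a target $t$, and a rational bias $\beta\in(0,1)$. Put $b=1/\beta$, and let $d(v)$ be the distance from $v$ to $t$, possibly infinite. The *score* of an arc $uv$ is
$$b\,w(uv)+d(v).$$
This is the perceived cost of [4, 9] divided by $\beta$. At each vertex the agent selects an outgoing arc of least score, breaking ties by a fixed order of the arcs. She traverses it if its score is at most the reward $r$, and quits otherwise. In particular, she needs $r\ge d(s)$ to start. For a set $T$ of prescribed arcs, a *$T$-path* is an $s$-$t$ path containing all of $T$.

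**Minimizing the reward.** We study optimization versions of the two problems of [4].

> **Min-Reward Deletion**
>
> **Input:** An instance and a set $T$ of arcs such that a $T$-path exists.
>
> **Task:** Delete any number of arcs so that the agent follows a $T$-path for the least possible reward.

As in [4], we study addition on a *path with detours*. Here $G$ is a path $1,2,\dots,n$, all of its arcs are prescribed, and the arc $(i,i+1)$ has weight $c_i$. We are also given a set $A$ of weighted forward arcs, the *detours*.

A set $S\subseteq A$ is *safe* if in $G+S$ the agent selects the path arc at every vertex other than $t$. It is *strictly safe* if this happens without ties. The least sufficient reward for a safe set is
$$R(S)=\max_{i<n}\bigl(b\,c_i+d(i+1)\bigr),$$
with distances taken in $G+S$.

> **Min-Reward Addition**
>
> **Input:** A path with detours and an integer $k$.
>
> **Task:** Find a safe set $S$ with $|S|\le k$ that minimizes $R(S)$.

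Detours $(i,j)$ and $(i',j')$ *cross* if $i<i'<j<j'$. A detour $(i,j)$ *covers* the path arcs between $i$ and $j$. The *overlap* $h$ is the largest number of detours in $A$ covering one arc.

**Approximation and parameterized complexity.** An algorithm has *ratio* $\alpha$ if its solution needs at most $\alpha$ times the optimal reward. Weights are written in binary, and $|I|$ is the input size. Our lower bounds hold for every fixed rational $\beta\in(0,1)$ and every tie-breaking order. They assume P ≠ NP, FPT ≠ W[1], or the Exponential Time Hypothesis (ETH), as stated in each case.

**Our contribution.** The simplest strategy leaves the agent a single path. We bound how much this strategy can lose, and show that efficient algorithms do essentially no better in the worst case. In the table, $\varepsilon>0$ is any constant.

| Problem | Ratio of a single path | Excluded ratio | Running time and assumption |
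|---|---|---|---|
| Deletion, even with one prescribed arc | $1+\beta(1-\beta)(n-3)$ | $(1-\varepsilon)\beta(1-\beta)n$ | polynomial, P ≠ NP |
| Addition | $1+\beta(1-\beta)(n-3)$ | $(1-\varepsilon)\beta(1-\beta)n$ | polynomial, P ≠ NP |
| Addition, parameter $k$ | $1+(1-\beta)k$ | $(1-\varepsilon)(1-\beta)k$ | FPT in $k$, FPT ≠ W[1] |
| Addition, fixed overlap $h\ge2$ | $\beta^{-h}$ | $\beta^{-h}-\varepsilon$ | polynomial, P ≠ NP |

These are Theorems 3, 4, 5 and 7. The first two lower bounds hold even with weights bounded by a constant. Theorem 6 shows that a linear gap for addition persists over any fixed closed interval of biases in $(0,1)$, so it does not depend on near-ties.

With binary weights, one crossing pair of detours suffices for the linear lower bound. Without crossings, Min-Reward Addition is solvable in polynomial time. More generally, Theorem 8 solves it in time $2^{\kappa}|I|^{O(1)}$, where $\kappa$ is a new parameter that we call the *overhang*. Under ETH, the dependence on $\kappa$ cannot be subexponential.

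**Related work.** Kleinberg and Oren [9] observed that unused options can be necessary for motivation. Our example is a variant of the procrastination fan of [1, 9].

For $T=\emptyset$, finding a motivating subgraph is NP-hard [2, 11]. For the least reward in this case, Albers and Kraft [2] gave ratios $1/\beta$ and $1+\beta n$, and hence $1+\sqrt n$. They proved hardness of ratio $\sqrt n/3$ when $\beta$ is part of the input. By our results, a single prescribed task raises the threshold from a constant to $\Theta(n)$ for fixed $\beta$, and from $\Theta(\sqrt n)$ to $(1+o(1))n/4$ for variable $\beta$. Our Theorem 4 sharpens their bound $1+\beta n$, and like them we place an amplifying gadget in front of a hard instance. If arc costs may be raised instead, ratio 2 is possible for $T=\emptyset$ [3].

Oren and Soker [10] proved that motivating a prescribed path in a general graph is NP-hard. Fomin and Strømme [7] showed how to find a motivating path. They also encoded Subset Sum by a shortcut that must be neither too long nor too short. We use both ideas.

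For paths with detours, Belova et al. [4] proved W[1]-hardness in $k$ and gave an algorithm with running time $2^\tau|I|^{O(1)}$. Here $\tau$ is the largest number of detours in one *intersection component*, that is, between consecutive vertices that no detour jumps over. We always have $\kappa\le\tau$, and $\kappa$ can be zero while $\tau$ is arbitrarily large.

Belova, Dementiev, Ignatiev and Sagunov [5] solve the general editing problem in time $\mu^{O(\mathrm{tw})}|I|^{O(1)}$, where $\mathrm{tw}$ is the treewidth and $\mu$ is the number of distinct costs of paths to $t$. Instances with $\kappa=0$ can have unbounded treewidth and exponentially many path costs. We know of no earlier approximation thresholds for the reward with prescribed tasks.

## 2 Save by Deletion

In this section we determine the approximation threshold of Min-Reward Deletion. The hard instances are paths with detours, so that we can reuse them in Section 3. A *subgraph* of such an instance may omit both path arcs and detours. We allow rational weights in the constructions. Their common denominator is always a constant, which scaling removes.

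A *core* consists of a path with detours $K$ with integer weights and last vertex $t$, integers $1\le\theta\le B$, and sets $X_1,\dots,X_q$ of vertices of $K$. A subgraph *passes* if every $X_i$ contains a vertex at distance exactly $\theta$ from $t$. The core is

- *good* if the path together with some strictly safe set $S_0$ passes, and $R(S_0)\le B$;
- *bad* if no subgraph passes.

**Lemma 1.** *The following cores can be built in polynomial time.*

*(a) Given a 3-CNF formula, a core that is good if the formula is satisfiable and bad otherwise. Its weights and $B$ are bounded by a constant depending only on $\beta$.*

*(b) Given nonempty sets $Q_1,\dots,Q_p$ of positive integers and a positive integer $Z\le\sum_i\max Q_i$, a core without crossings in which $q=1$ and $X_1$ consists of the first vertex. If $Z$ is a sum of at most one number from each $Q_i$, the core is good with $|S_0|\le p$. Otherwise it is bad.*

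*Proof.* (a) Fix an integer $\theta>(2b+1)/(b-1)$ and put $B=\lceil b\rceil+\theta+1$. For each variable $x$, the path has three consecutive vertices $\bar x,x,x'$. After the last triple it has $\theta+1$ further arcs. All path arcs have weight 1. From each $x$ and each $x'$ there is a detour to $t$ of weight $\theta-1$. The set $X_i$ consists of the literals of the $i$th clause.

Given a satisfying assignment, take the detour at every $x'$, and take the detour at $x$ when $x$ is false. Then $d(x')=\theta-1$, the true one of the literals $x,\bar x$ has distance $\theta$, and all distances are at most $\theta+1$. Path arcs have score at most $b+\theta+1$, which is less than the score $b(\theta-1)$ of a detour. So the core is good.

The only arc leaving $\bar x$ goes to $x$ and has weight 1. Hence $x$ and $\bar x$ cannot both have distance $\theta$ in any subgraph. A passing subgraph therefore gives a satisfying assignment.

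(b) Choose an integer $M$ with $M<b(M-a)$ for all given numbers $a$. The path consists of $p$ consecutive pieces. Piece $i$ has $|Q_i|$ arcs of weight 0 followed by one arc of weight $M$. For each $a\in Q_i$, a detour of weight $M-a$ leads from the tail of its own zero arc to the end of the piece. Put $\theta=pM-Z$ and $B=\lceil(b+p)M\rceil$.

A path from the first vertex to $t$ costs $pM$ minus a sum of at most one number from each $Q_i$. So the core is bad if $Z$ is not such a sum. If it is, take the corresponding detours. They give distance $\theta$, and they are strictly safe by the choice of $M$. ∎

**The fan over a core.** Choose integers $N\ge q$ and $\ell\ge1$, and an even integer $L$ with
$$(1-\beta)(L-B)\ge2B.\tag{1}$$
Put $\theta_i=\theta$ for $1\le i\le q$. For $q<i\le N$, put $\theta_i=0$ and $X_i=\{t\}$. We extend the core to the left as follows.

- The path starts at $s=u_N$ and visits $u_{N-1},\dots,u_0$.
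- From $u_i$ to $u_{i-1}$ it has $\ell$ arcs of equal weight, with total weight
$$C_i=\frac{\ell}{\ell+b-1}\Bigl((b-1)(L-\theta_i)-\frac12\Bigr).$$
- From $u_0$, three arcs of weights $0,L/2,L/2$ lead to the first vertex of $K$. We call the first of them $e^*$.
- There is a detour $f=(u_0,t)$ of weight $L$.
- For $i\ge1$ and $x\in X_i$, there is a detour $(u_i,x)$ of weight $L-\theta_i$.

Since $\ell/(\ell+b-1)\ge\beta$, condition (1) gives $C_i\ge1$. Let $C$ denote the value of the expression for $C_i$ at $\theta_i=0$.

The path arc at $u_i$ has score $(b-1)(L-\theta_i)-\frac12+d(u_{i-1})$. This is at most the score of the detour $(u_i,x)$ if and only if
$$d(u_{i-1})-L\ \le\ d(x)-\theta_i+\tfrac12.\tag{2}$$
Thus a detour tempts the agent when $d(x)$ is too small, and it fails to keep $d(u_i)$ at the level $L$ when $d(x)$ is too large. The next lemma shows that one such failure disables the detours at all $u_i$ with $i>q$.

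**Lemma 2.**

*(a) If the core is good, the fan has a strictly safe set $S$ with $|S|=|S_0|+N+1$ and $R(S)\le bL$, for which $d(u_i)=L$ for all $i$.*

*(b) If the core is bad, then in every subgraph of the fan in which the agent traverses $e^*$ and reaches $t$,*
$$d(u_N)\ge L+1+(N-q)C.$$

*Proof.* (a) Take $S_0$, the detour $f$, and for each $i\ge1$ one detour $(u_i,x)$ with $d(x)=\theta_i$. By induction $d(u_i)=L$ for all $i$, so (2) holds strictly. The path arcs between $u_i$ and $u_{i-1}$ have score at most $(b-1)L+L=bL$.

The first vertex of $K$ has distance at most $B$, and (1) implies $B\le(b-1)L/2$. Hence $e^*$ has score at most $L+B$, which is less than the score $bL$ of $f$. The next two arcs have score at most $(b+1)L/2+B\le bL$. Inside $K$ nothing has changed.

(b) Every detour leaving some $u_i$ skips $e^*$. So the agent walks the whole path from $u_N$ to $u_0$, and (2) holds for every detour $(u_i,x)$ of the subgraph with $i\ge1$. Put $\xi_i=d(u_i)-L$. Then $\xi_0$ is a nonnegative integer, and
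$$\xi_i=\min\Bigl(\{\xi_{i-1}+C_i\}\cup\{d(x)-\theta_i:\ (u_i,x)\text{ is present}\}\Bigr).$$

We show by induction that $\xi_i=0$ or $\xi_i\ge1$. The first term of the minimum is at least 1. Each other finite term is an integer, and by (2) it is at least $\xi_{i-1}-\frac12$, so it is nonnegative. This proves the claim.

Moreover, if $\xi_i=0$ for some $i\ge1$, then a present detour $(u_i,x)$ has $d(x)=\theta_i$. By (2) we get $\xi_{i-1}\le\frac12$, so $\xi_{i-1}=0$. Therefore $\xi_q=0$ would give a passing subgraph of the core, and we conclude that $\xi_q\ge1$.

For $i>q$, inequality (2) reads $\xi_{i-1}\le\frac12$. By induction, none of the detours at these vertices is present, and $\xi_i=\xi_{i-1}+C$. ∎

Since the reward is at least $d(u_N)$, the two cases of Lemma 2 are separated by a factor greater than
$$\frac{(N-q)C}{bL}=(N-q)\cdot\frac{\ell}{\ell+b-1}\cdot\Bigl(1-\beta-\frac{\beta}{2L}\Bigr).\tag{3}$$

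**Theorem 3.** *Fix rationals $\beta,\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm for Min-Reward Deletion has ratio $(1-\varepsilon)\beta(1-\beta)n$ for all large $n$. This holds even when $|T|=1$ and all weights are bounded by a constant depending on $\beta$ and $\varepsilon$.*

*Proof.* Build the fan with $\ell=1$ over the core of Lemma 1(a). Let the task graph contain the path and all detours, and put $T=\{e^*\}$. It has $n=N+3+|V(K)|$ vertices, and (3) equals
$$(N-q)\,\beta\Bigl(1-\beta-\frac{\beta}{2L}\Bigr).$$
Take $L$ to be a large constant satisfying (1), and take $N$ to be a large constant multiple of $q+|V(K)|$. Then this factor exceeds $(1-\varepsilon)\beta(1-\beta)n$. By Lemma 2, an algorithm with that ratio decides 3-SAT. ∎

The matching algorithm deletes everything except one path.

**Theorem 4.** *Let $n\ge3$. If the agent follows a path $P$ in an $n$-vertex graph for reward $r$, then she completes $P$ alone for reward $\bigl(1+\beta(1-\beta)(n-3)\bigr)r$. Consequently, Min-Reward Deletion can be approximated in polynomial time with ratio $1+\beta(1-\beta)(n-3)$, for every $T$ and with $\beta$ in the input.*

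*Proof.* Number the vertices of $P$ as $1,\dots,m$, and let $c_i$ be the weight of its $i$th arc. Let $y_i=b\,c_i+d(i+1)\le r$ be the score of this arc, and put $y_m=0$.

The first arc of a shortest path from $i$ has score at most $b\,d(i)$, and the agent selects an arc of least score. Hence
$$d(i)\ge\beta y_i=c_i+\beta\,d(i+1)\qquad(i<m).\tag{4}$$
It follows that $c_i=\beta\bigl(y_i-d(i+1)\bigr)\le\beta y_i-\beta^2y_{i+1}$. On $P$ alone, the score at $i$ is therefore
$$b\,c_i+\sum_{j=i+1}^{m-1}c_j\ \le\ y_i+\beta(1-\beta)\sum_{j=i+2}^{m-1}y_j\ \le\ \bigl(1+\beta(1-\beta)(n-3)\bigr)r.$$

It remains to find the $T$-path that needs the least reward on its own. Fix a topological order. For each $e\in T$ with tail $u$, delete every other arc that leads from $u$ or an earlier vertex to a vertex after $u$. An $s$-$t$ path crosses this cut exactly once, so the remaining $s$-$t$ paths are exactly the $T$-paths.

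For a given $r$ we proceed as in [7]. Put $\delta(t)=0$, and in reverse topological order compute
$$\delta(u)=\min\{w(uv)+\delta(v):\ b\,w(uv)+\delta(v)\le r\}.$$
This is the least cost of a $u$-$t$ path that the agent completes on its own for reward $r$. All scores are multiples of one over the numerator of $\beta$, and are at most $b$ times the total weight. Binary search thus finds the least $r$ with $\delta(s)<\infty$. ∎

## 3 Save by Addition

We now turn to paths with detours. We first prove lower bounds in terms of $n$, $k$ and $h$, and show that adding nothing matches all three. We then give the exact algorithm. When no budget is mentioned, $k=|A|$.

**Theorem 5.** *Fix rationals $\beta,\varepsilon\in(0,1)$. The following hold for Min-Reward Addition.*

1. *Unless P = NP, no polynomial-time algorithm has ratio $(1-\varepsilon)\beta(1-\beta)n$ for all large $n$. This holds under either one of two restrictions: the weights are bounded by a constant depending on $\beta$ and $\varepsilon$, or exactly one pair of detours crosses.*
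2. *Unless FPT = W[1], no algorithm that is fixed-parameter tractable in $k$ has ratio $(1-\varepsilon)(1-\beta)k$ for all large $k$, even if exactly one pair of detours crosses.*
3. *For every fixed $h\ge2$, unless P = NP, no polynomial-time algorithm has ratio $\beta^{-h}-\varepsilon$ on instances of overlap $h$.*

*Proof.* **Part 1.** Lemma 2 applies to addition as well, because a safe set leads the agent through $e^*$. For bounded weights, use the fan from Theorem 3.

For the second restriction, start from Subset Sum and use Lemma 1(b) with singleton sets $Q_i$. Put $\ell=1$, and choose $L$ and $N$ as before, except that (1) now makes $L$ depend on the input. The detour from $u_1$ to the first vertex of the core crosses $f$. All other detours outside the core end at $t$, and no other pair crosses.

**Part 2.** Deciding whether $Z$ is a sum of exactly one number from each of $Q_1,\dots,Q_p$ is W[1]-hard with parameter $p$ [6]. Let $\Omega$ exceed the sum of all the numbers. Add $\Omega$ to each number and $p\Omega$ to $Z$. A choice that omits a set now has sum below $p\Omega$, so Lemma 1(b) applies.

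Build the fan and set $k=p+N+1$. In the good case, the set from Lemma 2(a) respects this budget. Take $\ell$ to be a large constant, $L$ sufficiently large, and $N$ a large constant multiple of $p$. Then (3) exceeds $(1-\varepsilon)(1-\beta)k$, and $k=O(p)$. As in Part 1, exactly one pair crosses.

**Part 3.** Take the Subset Sum fan with $N=q=\ell=1$. In the good case, a strictly safe set gives $d(u_1)=d(u_0)=L$. We claim that in the bad case every safe set satisfies
$$d(u_1)\ge d(u_0)+1.\tag{5}$$
If it contains $f$, then $d(u_0)=L$, and (5) follows from Lemma 2(b). Otherwise $d(u_0)=L+d(x)$, where $x$ is the first vertex of the core. Then (2) fails because $\theta\ge1$. So there is no detour at $u_1$, and $d(u_1)-d(u_0)=C_1\ge1$.

Let $J>1/(1-\beta)$ be an integer constant, and put $Y=J(h+L)$. Prepend a path $v_h,\dots,v_1,v_0$ of zero-weight arcs, followed by an arc $v_0u_1$ of weight $Y$. Define
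$$a_0=Y,\qquad a_i=\beta\bigl(a_{i-1}+\tfrac12\bigr),$$
so that $a_i\le\beta^iY+i$. Add a detour $(v_1,u_0)$ of weight $a_1$, and detours $(v_i,u_1)$ of weight $a_i$ for $2\le i\le h$. Arcs before $u_1$ are covered at most $h$ times, and later arcs at most twice.

In the good case, add all $h$ new detours. At $v_i$, $i\ge1$, the path arc has score at most $a_{i-1}+L$, and the detour has score $a_{i-1}+\frac12+L$. So the set is strictly safe. It gives $d(v_h)\le\beta^hY+h+L$, and all path arcs have score at most $b(Y+L)$.

In the bad case, (5) shows that no safe set contains $(v_1,u_0)$. Suppose a safe set contains $(v_i,u_1)$, with $i\ge2$ minimal. The path arc at $v_i$ has score $Y+d(u_1)$, while the detour has score
$$a_{i-1}+\tfrac12+d(u_1)\le\beta Y+h+d(u_1)<Y+d(u_1).$$
This is a contradiction. Hence no new detour is used, and $d(v_h)\ge Y$.

Finally, concatenate $J$ copies of this instance. Later copies shift all scores in a copy by the same amount, so they do not affect its safety. The optimal reward is at least $JY$ in the bad case. In the good case it is at most
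$$J(\beta^hY+h+L)+b(Y+L)\le JY\Bigl(\beta^h+\frac{1+2b}{J}\Bigr).$$
For large $J$, the quotient exceeds $\beta^{-h}-\varepsilon$. ∎

Large weights are necessary in the results on one crossing and on fixed overlap. These graphs have bounded treewidth, so the algorithm of [5] solves them in pseudopolynomial time.

The reductions above make the agent almost indifferent between two arcs. Near-ties are not needed for a linear gap.

**Theorem 6.** *Fix rationals $0<\beta_1\le\beta_2<1$. There is a constant $B'$ such that it is NP-hard to distinguish the following two cases for a path with detours whose weights are at most $B'$.*

- *One set $S$ is strictly safe and has $R(S)\le B'$ for every $\beta\in[\beta_1,\beta_2]$.*
- *For every $\beta\in[\beta_1,\beta_2]$, every safe set $S$ has $R(S)\ge n/2$.*

*Proof.* Fix integers $\omega>1/(1-\beta_2)$ and $g>\omega/\beta_1$. For every bias in the interval,
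$$b+\omega<b\,\omega<g.$$

Build the core of Lemma 1(a) for $\beta_2$. Its value of $\theta$ is also valid for smaller biases. Let its first variable be a dummy variable $y$, and remove the vertex $\bar y$ and the detour at $y$. Multiply all weights by $g$. Let $o$ be the vertex following the last triple. For every set of detours, distances in the core are multiples of $g$, and we have $d(o)=g\theta$ and $d(y)\ge g\theta$.

Prepend a path $u_N,\dots,u_1,u_0=y$ of unit arcs. Starting from $u_1$, assign $g$ consecutive vertices to each clause, and give each of them detours of weight $\omega$ to the literals of that clause. Give every remaining $u_i$, $i\ge1$, a detour of weight $\omega$ to $o$. Choose $N$ so that these remaining vertices form at least half of the graph. Put $\xi_i=d(u_i)-g\theta$.

Suppose the formula is satisfiable. Choose the core detours as in Lemma 1, and at each $u_i$, $i\ge1$, choose a detour to a vertex at distance $g\theta$. Then $\xi_i\le\omega$ for all $i$. The set is strictly safe because $b+\omega<b\,\omega$, and its reward is bounded by a constant.

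Suppose the formula is unsatisfiable, and consider any safe set. Each chosen detour $(u_i,x)$ satisfies
$$d(x)-g\theta>\xi_{i-1}-g,\tag{6}$$
and the left side is a multiple of $g$. Since $\xi_0\ge0$, induction shows that this left side and all $\xi_i$ are nonnegative. In the same way, $\xi_{i-1}\ge g$ implies $\xi_i\ge g$.

Some clause has no literal at distance $g\theta$. At each of its $g$ vertices we have $\xi_i\ge\min\{\xi_{i-1}+1,g\}$. So $\xi_i\ge g$ from the last of these indices on. By (6), no detour to $o$ is chosen, and therefore $d(u_N)\ge n/2$. ∎

Next we show that the empty set matches all three bounds of Theorem 5.

**Theorem 7.** *On a path with detours with $n\ge3$ vertices and overlap $h$, every safe set $S$ with $|S|\le k$ satisfies*
$$R(\emptyset)\le\min\bigl\{1+\beta(1-\beta)(n-3),\ \ 1+(1-\beta)k,\ \ \beta^{-h}\bigr\}\cdot R(S).$$

*Proof.* The first bound is Theorem 4. For the other two, take distances in $G+S$.

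Removing $S$ increases the score at $i$ by
$$\sum_{j>i}c_j-d(i+1)=\sum_{j>i}\bigl(c_j+d(j+1)-d(j)\bigr).$$
A term on the right is zero unless a detour of $S$ starts at $j$. By (4), each term is at most $(1-\beta)d(j+1)\le(1-\beta)R(S)$. This proves the second bound.

Let $h(i,j)$ count the detours of $S$ that start at $i$ or later and cover the arc $(j,j+1)$. We prove by downward induction on $i$ that
$$d(i)\ge\sum_{j\ge i}\beta^{h(i,j)}c_j.$$
The step is immediate if a shortest path from $i$ begins with the path arc. Otherwise it begins with a detour $e=(i,l)$. Safety gives $w(e)\ge c_i+\beta\bigl(d(i+1)-d(l)\bigr)$, and so
$$d(i)\ge c_i+\beta\,d(i+1)+(1-\beta)\,d(l).$$
Substitute the bounds for $d(i+1)$ and $d(l)$. For $i<j<l$, the coefficient of $c_j$ is $\beta^{1+h(i+1,j)}\ge\beta^{h(i,j)}$. For $j\ge l$, it is a convex combination of two numbers that are at least $\beta^{h(i,j)}$. This completes the induction.

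Hence $\sum_{j>i}c_j\le\beta^{-h}d(i+1)$, which gives the third bound. ∎

We now identify what makes a crossing harmful. Whether a detour $e=(i,j)$ tempts the agent depends on $d(i+1)-d(j)$. If no detour starting strictly between $i$ and $j$ jumps over $j$, further detours can only decrease this difference. Otherwise, detours starting at or after $j$ can increase it. We count the detours that may have this effect.

Let $A[u,v)$ be the set of detours with tail in $\{u,\dots,v-1\}$. An interval $[u,v]$ is *closed* if all detours in $A[u,v)$ end at or before $v$. For a detour $e=(i,j)$, let $z(e)$ be the least $z\ge j$ such that $[i+1,z]$ is closed. The *overhang* of the instance is
$$\kappa=\max_{e=(i,j)\in A}\bigl|A[j,z(e))\bigr|.$$

If no detours cross, then $z(e)=j$ for all $e$, and $\kappa=0$. We also have $\kappa=0$ when all tails precede all heads, which allows arbitrarily large treewidth. In general, $z(e)$ lies no further right than the end of the intersection component of $e$, so $\kappa\le\tau$.

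**Theorem 8.** *Min-Reward Addition is solvable in time $2^\kappa|I|^{O(1)}$, with $\beta$ in the input. In particular, it is solvable in polynomial time when no two detours cross.*

*Proof.* Assume $k\le|A|$. We view a set $S$ of detours with both ends in $[u,v]$ as a solution for the subpath $[u,v]$ with target $v$, and write $d_S(x,v)$ for its distances. A one-vertex subpath has reward 0.

We use the following observation from [4]. If $S_1$ lies on $[u,z]$ and $S_2$ lies on $[z,v]$, with $u<z$, then $S_1\cup S_2$ is safe if and only if both parts are safe. Distances add at $z$, and
$$R(S_1\cup S_2)=\max\{R(S_1)+d_{S_2}(z,v),\ R(S_2)\}.\tag{7}$$

Call $S$ *lean* if it has at most one detour at each vertex, and each of its detours begins a shortest path to the target. Any safe set can be made lean by removing detours without changing any distance. So some optimal set is lean.

A partial solution has two relevant values, its distance and its reward, and we do not store the whole trade-off between them. Once a detour $e$ of a lean set is fixed, the distance from its tail to $z(e)$ depends on at most $\kappa$ further choices. For each such choice we store only a reward.

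**Blocks.** Order the detours by their tails, breaking ties in a fixed way. Let $W_v$ be the last $\kappa$ detours of $A[1,v)$, or all of them if there are fewer. Then
$$A[j,z(e))\subseteq W_{z(e)}\ \text{ for }e=(i,j),\qquad W_v\cap A[1,z)\subseteq W_z\ \text{ for }z\le v.\tag{8}$$

Let $e=(i,j)$, $z=z(e)$, $1\le a\le k$ and $\sigma\subseteq W_z$. A *block of type* $(e,a,\sigma)$ is a safe set $S=\{e\}\cup S'$ on $[i,z]$ such that $S'\subseteq A[i+1,z)$, $|S|\le a$ and $S\cap W_z=\sigma$.

By (8), the distance $d_S(j,z)$ is determined by $\sigma$. We denote it by $\gamma(e,\sigma)$. Every block satisfies $d_S(i,z)\le w(e)+\gamma(e,\sigma)$, with equality if it is lean.

Processing the detours by decreasing tail, we compute numbers $\Pi(e,a,\sigma)$ with this property:

> **(I)** If $\Pi(e,a,\sigma)$ is finite, some block of this type has reward at most $\Pi(e,a,\sigma)$. Every lean block of this type has reward at least $\Pi(e,a,\sigma)$.

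**Joining blocks.** Fix a vertex $v$, a set $\sigma\subseteq W_v$ and a number $r\ge0$. For a closed interval $[u,v]$ and $0\le a\le k$, a *candidate for* $(u,a)$ is a safe set $S\subseteq A[u,v)$ on $[u,v]$ with
$$|S|\le a,\qquad R(S)\le r,\qquad S\cap W_v=\sigma\cap A[u,v).$$

Put $D(v,a)=0$. For $u<v$, let $D(u,a)$ be the least of the following values, or $\infty$ if there is none.

- The value $c_u+D(u+1,a)$, provided that $\sigma$ has no detour with tail $u$ and $b\,c_u+D(u+1,a)\le r$.
- The value $w(e)+\gamma(e,\sigma')+D(z,a-a')$, for each type $(e,a',\sigma')$ where $e$ has tail $u$, $z=z(e)$ and $a'\le a$, provided that
$$\sigma'\cap W_v=\sigma\cap A[u,z)\quad\text{and}\quad\Pi(e,a',\sigma')+D(z,a-a')\le r.$$

This is well defined: every suffix of a closed interval is closed, and hence $z(e)\le v$. By induction, $D(u,a)$ is nonincreasing in $r$. Assuming (I) for detours with tail at least $u$, we claim:

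> **(II)** If $D(u,a)$ is finite, some candidate has $d_S(u,v)\le D(u,a)$. Every lean candidate has $d_S(u,v)\ge D(u,a)$.

We argue by downward induction on $u$. For the first statement, consider the option attaining the minimum. Join the bare arc $(u,u+1)$, or the block supplied by (I), to the candidate supplied by induction. By (7), the union is safe and has reward at most $r$. By (8), it has the required intersection with $W_v$. Its distance is at most the value of the option.

For the second statement, take a lean candidate $S$. If it has no detour at $u$, then the first option is available, and by induction its value is at most $d_S(u,v)$. Otherwise $S$ has exactly one detour $e$ at $u$. Then $S$ splits at $z=z(e)$ into a lean block $S_1$ of type $(e,|S_1|,\sigma')$, where $\sigma'=S_1\cap W_z$, and a lean candidate $S_2$ for $(z,a-|S_1|)$. By (I), induction and (7),
$$\Pi(e,|S_1|,\sigma')+D(z,a-|S_1|)\le R(S_1)+d_{S_2}(z,v)\le r.$$
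So the corresponding option is available. Since $S_1$ is lean, its value is at most $d_S(u,v)$. This proves (II).

**Computing $\Pi$.** Consider a type $(e,a,\sigma)$ with $e=(i,j)$ and $z=z(e)$. If $\sigma\setminus A[i+1,z)\ne\{e\}\cap W_z$, there is no block, and we put $\Pi(e,a,\sigma)=\infty$.

Otherwise, for a given $r$, compute $D$ with $v=z$ and this $\sigma$, and put $y=b\,c_i+D(i+1,a-1)$. Only detours with tail greater than $i$ are involved. Accept $r$ if
$$y\le r\quad\text{and}\quad y\le b\,w(e)+\gamma(e,\sigma),$$
where the second inequality must be strict if tie-breaking favors $e$. Acceptance is monotone in $r$. Let $\Pi(e,a,\sigma)$ be the least accepted value, or $\infty$ if there is none. We find it by binary search as in Theorem 4.

If $r$ is accepted, add $e$ to the candidate supplied by (II). The path arc at $i$ has score at most $y$, and $e$ has score exactly $b\,w(e)+\gamma(e,\sigma)$. We thus obtain a block with reward at most $r$. Conversely, removing $e$ from a lean block with reward $r$ leaves a lean candidate for $(i+1,a-1)$, so (II) shows that $r$ is accepted. This proves (I).

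**The answer.** The interval $[1,n]$ is closed. By (II), the optimum is the least $r$ for which $D(1,k)<\infty$ with $v=n$ and some $\sigma\subseteq W_n$. Tracing back the minima gives an optimal set.

**Running time.** We compute $2^\kappa|I|^{O(1)}$ tables $D$, each of polynomial size. To avoid scanning all $\sigma'$ for each entry, we preprocess each triple $(e,a',v)$ once. Group the sets $\sigma'$ by $\sigma'\cap W_v$, sort each group by $\Pi(e,a',\sigma')$, and store the prefix minima of $\gamma(e,\sigma')$. The best admissible $\sigma'$ is then found by binary search. The total time is $2^\kappa|I|^{O(1)}$. ∎

**Corollary 9.** *Fix rationals $\beta,\varepsilon\in(0,1)$. Under ETH, no algorithm for Min-Reward Addition with running time $2^{o(\kappa)}|I|^{O(1)}$ has ratio $(1-\varepsilon)\beta(1-\beta)n$ for all large $n$, even if exactly one pair of detours crosses.*

*Proof.* Under ETH, Subset Sum with $p$ numbers has no algorithm with running time $2^{o(p)}|I|^{O(1)}$. This follows from the sparsification lemma [8] and the standard reduction from 3-SAT.

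Consider the Subset Sum instance from Part 1 of Theorem 5. The set $A[j,z(e))$ is empty for every detour except the one at $u_1$. For that detour it consists of the $p$ detours of the core. Hence $\kappa=p$. ∎

## 4 Conclusion

Unused shortcuts can reduce the reward for prescribed tasks by a factor linear in the size of the project. Unless P = NP, a polynomial-time principal cannot asymptotically improve the worst-case ratio that he gets by ignoring them. On a prescribed path with binary weights, one crossing pair of detours separates this situation from exact solvability in polynomial time.

We leave three questions open. Does the threshold $(1-\beta)k$ for parameterized algorithms persist with polynomially bounded weights? What is the best constant in the linear gap of Theorem 6, as a function of the interval of biases? Does Theorem 8 extend to a useful class of task graphs in which the prescribed path does not contain every vertex?
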